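# On the Number of Cloud Centers Needed by Evenly-Spaced Inputs in the IM/DD Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optical downlink with intensity modulation and direct detection (IM/DD) is commonly described by a peak-constrained Gaussian broadcast channel (BC). When the transmitter has $K$ evenly-spaced levels, the standard description of the two-user capacity region uses up to $K+1$ cloud centers. This paper shows when a number of cloud centers independent of $K$ is exactly optimal. Suppose that the spacing is at least $\delta\sigma_1$, where $\sigma_1$ is the noise standard deviation of the stronger receiver. Then every boundary point at which the weaker receiver's rate is at least $\varepsilon$ below its maximum is achieved with at most $N$ cloud centers. Here $N$ depends only on $\delta$, $\varepsilon$, and the weaker receiver's peak-to-noise ratio. If the input is required to follow the evenly-spaced discrete uniform distribution (ESDU), the same holds for spacings down to $8\sigma_1/\sqrt{\ln K}$. Under the same conditions and for large $K$, each optimal cloud is the product of a common distribution and a smooth window, up to an error $o(1/K)$ per level. The number $N$ is not explicit.

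## I. Introduction

In optical wireless communication, one light source often serves receivers with very different link qualities. With IM/DD, this leads to a peak-constrained Gaussian BC. Its capacity region is achieved by superposition coding, in which an auxiliary variable $U$, the cloud center, carries the message of the weaker receiver. The coding theorem does not say which distribution of $U$ and the input $X$ to use.

The single-user problem is better understood. Smith proved that the optimal input has finitely many mass points [1], and their number is bounded in terms of the peak-to-noise ratio [2]. For the BC, the literature has mainly compared particular inputs with outer bounds. Chaaban, Rezki, and Alouini used truncated Gaussian inputs [3]. Zhang and Chaaban improved on this numerically by splitting an ESDU input with $K=K_1K_2$ levels into two ESDU layers, with $K_2$ levels for the weaker receiver [4]. Yang, Li, and Wang obtained bounds that meet when all receivers have high signal-to-noise ratio [5]. Shao and Qiu proved a constant gap for discrete layers in the power-constrained Gaussian BC [6].

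The construction in [4] suggests that a better near receiver calls for more input levels, while the layer of the far receiver can remain small. It is natural to ask whether optimal inputs behave in this way. Known cardinality bounds do not answer this question. They come from Carathéodory's theorem and allow $K$ or $K+1$ values of $U$ [7]–[9]. They cannot be improved in general: with a uniform input, a noiseless first link, and a $K$-ary symmetric second link, $K+1$ values can be necessary for $K\ge3$ [10] (see [11] for $K=2$). For a noiseless first link, bounds independent of the input alphabet are known if a rate loss is allowed [12].

In this paper, we give such a bound with no rate loss and with both receivers noisy. It applies when the spacing is not too small relative to the near receiver's noise and the far receiver's rate stays a fixed distance below its maximum. For large $K$, it applies to every optimal input. Smith's argument does not give this directly, because the objects to be counted are distributions on $K$ levels. We reduce their count to the number of zeros of one holomorphic function of one variable.

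Several tools are borrowed. The concave envelope argument is from [9]. The limiting fixed-point equation is a form of the self-consistent equation of the information bottleneck [13]. Monotonicity of a second eigenfunction is a classical theme of total positivity [14], and replacing a function by the integral of its absolute derivative is familiar from one-dimensional functional inequalities [15]. The reduction to one variable is the analytic Lyapunov–Schmidt method [16].

Sec. II gives the model and the objective. Sec. III presents the results, Sec. IV relates them to ESDU superposition, and Sec. V lists open questions. The lemmas are proved in the appendices.

*Notations:* Logarithms are natural. We write $I$, $H$, $h$, and $D$ for mutual information, entropy, differential entropy, and relative entropy. For vectors, $\|\cdot\|$ is the Euclidean norm, and products and inequalities are taken coordinatewise. A function on the input interval is identified with its vector of values at the input levels when needed.

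## II. Channel Model and Objective

The receivers observe
$$Y_i=X+Z_i,\qquad Z_i\sim\mathcal N(0,\sigma_i^2),\qquad 0<\sigma_1<\sigma_2 .$$
The input takes values $x_j=j\Delta$, $j=0,\dots,K-1$, where $K\ge2$ and $\Delta=A/(K-1)$. The capacity region $\mathcal C_K$ consists of the nonnegative pairs satisfying
$$R_1\le I(X;Y_1|U),\qquad R_2\le I(U;Y_2)\tag{1}$$
for some finite-valued $U$ with $U-X-(Y_1,Y_2)$ a Markov chain [8, Ch. 5]. Let $\mathcal C_K(P)$ be the region (1) with the additional requirement $X\sim P$. Both regions are compact and convex, and $K+1$ values of $U$ suffice by the support lemma [8, App. C].

A *boundary point* means a Pareto-optimal point, and $R_2^{\max}$ denotes the largest $R_2$ in the region considered. Write $\mu_u=\mathbb P[U=u]>0$, and call $p_u=P_{X|U=u}$ a *cloud*. Values of $U$ with the same cloud can be merged without changing (1).

Call a positive distribution $P$ *$\kappa$-regular* if
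$$|\log P(x_i)-\log P(x_j)|\le\kappa|x_i-x_j|/A\quad\text{for all }i,j.$$
The ESDU has $\kappa=0$. Sampling a fixed exponential or Gaussian density on $[0,A]$ also gives a $\kappa$ independent of $K$.

Fix $A/\sigma_2$ and $\varepsilon>0$. We consider two settings.

- **(a) Optimized input.** The region is $\mathcal C_K$, and $\Delta\ge\delta\sigma_1$ for a fixed $\delta>0$.
- **(b) Prescribed input.** The region is $\mathcal C_K(P)$, where $P$ is $\kappa$-regular for a fixed $\kappa$, and $\Delta\ge8\sigma_1/\sqrt{\log K}$.

The objective is to bound the number of clouds at boundary points with
$$R_2\le R_2^{\max}-\varepsilon ,\tag{2}$$
uniformly in $K$ and $\sigma_1$.

By scaling, we take $A=1$. The positive constants $c,C$ may change from line to line. They, and the meaning of "$K$ large," depend only on $A/\sigma_2$, $\varepsilon$, and either $\delta$ or $\kappa$.

## III. Optimal Clouds and Their Number

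We first study the two point-to-point (P2P) links separately.

### A. Useful P2P Results

For the near link, put
$$s=\frac{\sigma_1}{\Delta},\qquad \omega=\tfrac12e^{-\pi^2(1+s)^2},\qquad \tau=\frac{(1+s)^2}{\sqrt K}.$$
Since $3\pi^2/64<1/2$, in both settings
$$\tau/\omega^3\to0\quad\text{as }K\to\infty,\text{ uniformly in }\sigma_1.\tag{3}$$
Let $\varphi_j$ be the density of $\mathcal N(j,s^2)$, which is that of $Y_1/\Delta$ given $X=x_j$. For a vector $r$, define
$$S=\sum_{j=0}^{K-1}\varphi_j,\qquad Br=\frac1S\sum_{j=0}^{K-1}r_j\varphi_j,\qquad L(r)_j=\int\varphi_j\log Br .$$
For complex $r$ we use the principal logarithm. Note that $L(tr)=L(r)+\log t$ for $t>0$.

We say that a nonzero vector $r\ge0$ is *optimal for* $w\in\mathbb R^K$ if
$$L(r)\ge w,\qquad L(r)_j=w_j\ \text{ whenever }r_j>0.\tag{4}$$
These are the Kuhn–Tucker conditions of a P2P problem with a reward attached to each level.

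Let $\mathcal F$ be the Banach space of complex functions $\psi\in C^1[0,1]$ with $\psi(0)=0$, normed by $\max|\psi'|$. Let $\mathcal F_1$ be its open unit ball.

**Lemma 1 (Near link).** *Let $M\ge1$. The constants $c_M,C_M$ below depend only on $M$.*

*(i) For $z\in\mathbb C^K$, we have $\omega\|z\|^2\le\int S|Bz|^2\le\|z\|^2$.*

*(ii) Let $r,r'$ be optimal for $w,w'$, with $r'\le M$, and put $d=\|r-r'\|$. Then*
$$\frac{\omega d^2}{M+d}\le\langle w-w',r-r'\rangle .\tag{5}$$
*If $r\le M$ or $\|w-w'\|\le\omega/2$, then $d\le2M\|w-w'\|/\omega$.*

*(iii) Let $0\le r\le M$ and $Br\ge1/M$. If $\eta:[0,1]\to\mathbb C$ is $M$-Lipschitz, $|\eta|\le M$, and $|\operatorname{Im}\eta|\le1$, then*
$$\|L(e^\eta r)-L(r)-\eta\|\le C_M\tau .$$

*(iv) Let $r$ be as in (iii), with support $J$, and let $\tau/\omega^2$ be sufficiently small in terms of $M$. For every $\psi\in\mathcal F_1$, the equations*
$$L(e^\psi r+z)_j=L(r)_j+\psi(x_j),\qquad j\in J,\tag{6}$$
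*have exactly one solution $z=z(\psi)$ supported on $J$ with $\|z\|\le c_M\omega$. It is holomorphic in $\psi$, and $\|z(\psi)\|\le C_M\tau/\omega$.*

*Proof:* See Appendix A. ∎

Next, let $P_1^*$ be the distribution on the $K$ levels that maximizes $I(X;Y_1)$. Define
$$S_\infty=\sum_{j\in\mathbb Z}\varphi_j,\qquad v^\circ_j=\int\varphi_j\log\frac{S_\infty}{S}.$$

**Lemma 2 (Single-user optimum).** *In setting (a), for $K$ large, a positive multiple $r^*$ of $P_1^*$ is optimal for $v^\circ$. It satisfies $r^*\le C$ and $Br^*\ge c$, and at most $C$ of its coordinates are smaller than $1/2$.*

*Proof:* See Appendix B. ∎

For the far link, let $g$ be the density of $Z_2$. For a measure $\nu$ on $[0,1]$, put $f_\nu(y)=\int g(y-x)\,d\nu(x)$. A vector is regarded as a measure on the levels. Define
$$(WF)(x)=\mathbb E[F(x+Z_2)],\qquad W_0F=WF-(WF)(0).$$
Any two probability measures on $[0,1]$ satisfy $|\log(f_\nu/f_{\nu'})(y)|\le(1+|y|)/\sigma_2^2$. Differentiating the Gaussian kernel therefore gives
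$$\|W\log(f_\nu/f_{\nu'})\|_{C^2[0,1]}\le C.\tag{7}$$

For a probability measure $\nu$ and real $\psi\in\mathcal F$, let $\nu_\psi$ be the probability measure proportional to $e^\psi\nu$. Given $\lambda\ge0$, call $\nu$ *$\lambda$-stable* if
$$\Psi_\nu(\psi):=\lambda D(f_{\nu_\psi}\|f_\nu)-D(\nu_\psi\|\nu)\le0\quad\text{for all real }\psi\in\mathcal F.\tag{8}$$
This is a strong data processing inequality at $\nu$. Finally, define
$$T_\nu(\psi)=\lambda W_0\log\mathbb E_\nu\bigl[e^{\psi(X)}\,\big|\,Y_2=\cdot\,\bigr].\tag{9}$$
This map is defined for all real $\psi$. It is also holomorphic on $\mathcal F_1$, where the conditional expectation stays in a fixed compact subset of the open right half-plane.

**Lemma 3 (Far link).** *Let $\nu$ be $\lambda$-stable. Suppose that holomorphic maps $T_n:\mathcal F_1\to\mathcal F$ converge uniformly to $T_\nu$. Then there are $\rho>0$ and $m<\infty$ such that, for all large $n$, $T_n$ has at most $m$ fixed points of norm less than $\rho$.*

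*Proof:* See Appendix C. ∎

*Remark 1:* Lemma 3 does not assume that $\mathrm{Id}-T_\nu'(0)$ is invertible. It therefore covers the degenerate parameters at which a cloud can split.

### B. BC Optimality Conditions

In the next two lemmas, $K$ is large and $(U,X)$ achieves a boundary point satisfying (2).

**Lemma 4 (Conditions on the clouds).** *There are $\lambda\in[0,C]$ and $v\in\mathbb R^K$ with the following properties, where*
$$\chi_u=\lambda W\log(f_{p_u}/f_{P_X}).\tag{10}$$
*Each cloud $p_u$ is $\lambda$-stable, and a positive multiple $r_u$ of $p_u$ is optimal for $\chi_u+v$. In setting (a), $v=v^\circ$. In setting (b), $r_u=Kp_u$.*

*Proof:* See Appendix D. ∎

By (7), the functions $\chi_u$ are bounded by $C$ in $C^2[0,1]$.

**Lemma 5 (Common factor).** *Take $r^*$ from Lemma 2 in setting (a), and put $r^*=KP/\sum_u\mu_ue^{\chi_u}$ in setting (b). Then every cloud satisfies*
$$\|r_u-e^{\chi_u}r^*\|\le C\tau/\omega^2 .\tag{11}$$

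*Proof:* See Appendix E. ∎

### C. Main Results

**Theorem 1 (Cardinality bound independent of $K$).** *In each of settings (a) and (b), there are finite numbers $N$ and $K_0$ with the following properties.*

1. *For all admissible $K$, $\sigma_1$, and $P$, every boundary point with $R_2\le R_2^{\max}-\varepsilon$ is achieved by some $U$ with at most $N$ values.*
2. *If $K\ge K_0$, every $(U,X)$ achieving such a point has at most $N$ distinct clouds.*

*The numbers $N,K_0$ depend only on $(A/\sigma_2,\varepsilon,\delta)$ in setting (a), and only on $(A/\sigma_2,\varepsilon,\kappa)$ in setting (b).*

*Proof:* Claim 1 follows from claim 2 after enlarging $N$, because $K+1$ values suffice when $K<K_0$. Suppose that claim 2 fails for all $N,K_0$. Then there is a sequence of instances in which both $K$ and the number of distinct clouds tend to infinity.

*Step 1: Many nearby clouds have the same support.* By (3), (11), and the properties of $r^*$, every $r_u$ satisfies
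$$r_u\le C,\qquad Br_u\ge c.\tag{12}$$
Also, $r_u$ is positive outside a set of at most $C$ indices that does not depend on $u$. Thus each instance has at most $2^C$ different supports.

The functions $\chi_u$ lie in a fixed totally bounded subset of $C^1[0,1]$. After passing to a subsequence, the $n$th instance therefore has $n$ distinct clouds with a common support $J$ whose functions $\chi_u$ are within $1/n$ of each other in $C^1$. Label one of these clouds by $o$, and put $\nu_n=p_o$. Passing to a further subsequence, we have $\nu_n\to\nu$ weakly and $\lambda_n\to\lambda$.

For fixed $\psi$, both divergences in (8) are weakly continuous in the measure. For the output divergence, this follows by dominated convergence. Since $\nu_n$ is $\lambda_n$-stable, $\nu$ is $\lambda$-stable.

*Step 2: These clouds solve one holomorphic equation.* Apply Lemma 1(iv) to $r_o$, and define
$$T_n(\psi)=\lambda_nW_0\log\frac{f_{e^\psi r_o+z(\psi)}}{f_{r_o}},\qquad\psi\in\mathcal F_1.$$
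The channel is degraded, so $f_r$ is obtained by applying a positive kernel to $S\,Br$. Hence (12) implies $f_{r_o}(y)\ge c\sum_jg(y-x_j)$ for all $y$. It follows that
$$\frac{f_{e^\psi r_o+z(\psi)}(y)}{f_{r_o}(y)}=\mathbb E_{\nu_n}\bigl[e^{\psi(X)}\,\big|\,Y_2=y\bigr]+O(\tau/\omega)\tag{13}$$
uniformly in $y\in\mathbb R$ and $\psi\in\mathcal F_1$. For large $n$, this ratio stays in a fixed compact subset of the open right half-plane. Thus $T_n$ is well defined and holomorphic.

For each selected cloud, put
$$a_u=\chi_u(0)-\chi_o(0),\qquad\psi_u=\chi_u-\chi_o-a_u,\qquad\tilde r_u=e^{-a_u}r_u .$$
Lemma 4 gives $L(\tilde r_u)=L(r_o)+\psi_u$ on $J$. By (11) and (3),
$$\|\tilde r_u-e^{\psi_u}r_o\|\le C\tau/\omega^2=o(\omega).$$
The uniqueness in Lemma 1(iv) now yields
$$\tilde r_u=e^{\psi_u}r_o+z(\psi_u).$$
In particular, distinct clouds have distinct $\psi_u$. Since $W_0$ removes constants, (10) gives $T_n(\psi_u)=\psi_u$. Thus $T_n$ has $n$ fixed points of norm at most $1/n$.

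*Step 3: The maps converge.* For fixed $y$, the functions $x\mapsto e^{\psi(x)}g(y-x)$, $\psi\in\mathcal F_1$, are uniformly bounded and uniformly Lipschitz. So (13) converges to $\mathbb E_\nu[e^{\psi(X)}|Y_2=y]$ uniformly in $\psi$. Its logarithm is uniformly bounded, and
$$\|W_0F\|_{\mathcal F}\le\int|F(y)|\max_{x\in[0,1]}|g'(y-x)|\,dy .$$
Dominated convergence gives $T_n\to T_\nu$ uniformly on $\mathcal F_1$. Together with Step 2, this contradicts Lemma 3. ∎

**Theorem 2 (Form of the optimal clouds).** *Let $K$ be large, and let $(U,X)$ achieve a boundary point with $R_2\le R_2^{\max}-\varepsilon$. The functions $\chi_u$ in (10) are bounded by $C$ in $C^2[0,1]$. Uniformly in $u$ and $j$, in setting (a),*
$$p_u(x_j)=\frac{P_1^*(x_j)e^{\chi_u(x_j)}}{\sum_iP_1^*(x_i)e^{\chi_u(x_i)}}+O(K^{-3/2}),\tag{14}$$
*and in setting (b),*
$$p_u(x_j)=\frac{P(x_j)e^{\chi_u(x_j)}}{\sum_{u'}\mu_{u'}e^{\chi_{u'}(x_j)}}+O(K^{-7/6}).\tag{15}$$

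*Proof:* In setting (a), the right side of (11) is $O(K^{-1/2})$. The coordinate sums of $r_u$ and $e^{\chi_u}r^*$ are therefore of order $K$ and differ by $O(1)$. Normalizing gives (14). In setting (b), we have $\tau/\omega^2=O(K^{-1/6})$, because $2\pi^2/64<1/3$. Dividing (11) by $K$ gives (15). ∎

## IV. Consequences for ESDU Superposition

### A. The Layer of the Far Receiver

The scheme of [4] has an ESDU input whose clouds are $K_2$ disjoint blocks of levels. Under the conditions of setting (b) and (2), Theorem 1 shows that a bounded layer for the far receiver is exactly optimal, however large $K$ becomes.

The optimal clouds have a different shape from those blocks. By (15), each gives probability at least $c/K$ to every level. Hence, for $K$ large and $K_2\ge2$, a rate pair of the block scheme that satisfies (2) is not a boundary point, even among ESDU inputs.

### B. The Role of the Assumptions

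The bound must depend on $A/\sigma_2$, since $U$ needs at least $e^{R_2}$ values. In setting (b), condition (2) cannot be removed. Indeed, $I(U;Y_2)=I(X;Y_2)$ forces $I(X;Y_2|U)=0$, so every cloud is a point mass and $K$ clouds are needed.

The spacing conditions permit fine alphabets. By (20) in Appendix D, rounding an arbitrary input in $[0,A]$ to the nearest level costs at most $\Delta/(2\sigma_1)$ in $R_1$ and $\Delta/\sigma_2$ in $R_2$. Since $\delta$ is arbitrary, setting (a) includes regions within any prescribed distance of the unrestricted IM/DD capacity region.

## V. Conclusions and Open Questions

For evenly-spaced inputs satisfying the spacing conditions of Sec. II, and away from the far receiver's maximum rate, the number of optimal clouds is bounded independently of the constellation size. For large $K$, the clouds are approximately smooth reweightings of one distribution.

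Three questions remain open. First, the proof uses compactness and gives no numerical value for $N$. Second, we do not know whether (2) is needed in setting (a). Third, the bound in setting (a) depends on $\delta$. Consequently, it does not settle whether the optimal input is finitely supported when all of $[0,A]$ is available.

## Appendix A: Proof of Lemma 1

*(i)* The upper bound is Jensen's inequality. For the lower bound, put $k=\lceil1/s\rceil$, so that $S\le1+1/(s\sqrt{2\pi})\le2k$ and $sk\le1+s$. Plancherel's identity gives
$$\int\Bigl|\sum_jz_j\varphi_j\Bigr|^2\ge\frac1{2\pi}\int_{-k\pi}^{k\pi}\Bigl|\sum_jz_je^{\mathrm ij\xi}\Bigr|^2e^{-s^2\xi^2}d\xi\ge ke^{-\pi^2(1+s)^2}\|z\|^2 .$$
Divide by $2k$.

*(ii)* By (4),
$$\langle w-w',r-r'\rangle\ge\langle L(r)-L(r'),r-r'\rangle=\int S\,(Br-Br')\log\frac{Br}{Br'} .$$
Use $(a-b)\log(a/b)\ge(a-b)^2/\max(a,b)$ and part (i). Here $\max(Br,Br')\le M+d$, which gives (5). If $r\le M$, then $M+d$ can be replaced by $M$. The bound on $d$ follows from the Cauchy–Schwarz inequality.

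*(iii)* Put $G_{ij}=\int\varphi_i\varphi_j/S$. Then
$$G_{ij}\le\int\sqrt{\varphi_i\varphi_j}=e^{-(i-j)^2/(8s^2)}.\tag{16}$$
The ratio $B(e^\eta r)/Br$ is a convex combination of the numbers $e^{\eta(x_i)}$, with weights at most $M^2\varphi_i/S$. These numbers lie in a compact convex subset of the open right half-plane that depends only on $M$. The logarithm is Lipschitz there, so
$$\Bigl|\log\frac{B(e^\eta r)}{Br}-\eta(x_j)\Bigr|\le C_M\Delta\sum_i|i-j|\frac{\varphi_i}{S}.$$
Integrating against $\varphi_j$ and using (16) bounds each coordinate of the error by $C_M(1+s)^2/K$.

*(iv)* For $\psi\in\mathcal F_1$ and $\|z\|$ sufficiently small in terms of $M$, the function $F_z=B(e^\psi r+z)$ satisfies $\operatorname{Re}F_z\ge c_M$ and $|F_z|\le C_M$. The Jacobian of the left side of (6) is
$$Q(z)_{ij}=\int\frac{\varphi_i\varphi_j}{SF_z},\qquad i,j\in J .$$
By (i),
$$\operatorname{Re}\,\zeta^*Q(0)\zeta=\int S|B\zeta|^2\operatorname{Re}\frac1{F_0}\ge c_M\omega\|\zeta\|^2 ,$$
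so $\|Q(0)^{-1}\|\le C_M/\omega$. Since $|Bz|\le\|z\|$, part (i) also gives $\|Q(z)-Q(0)\|\le C_M\|z\|$. Therefore
$$z\mapsto z-Q(0)^{-1}\bigl[L(e^\psi r+z)-L(r)-\psi\bigr]_J$$
is $\tfrac12$-Lipschitz on a ball of radius $c_M\omega$. By (iii), it moves the origin by at most $C_M\tau/\omega$. For small $\tau/\omega^2$, it maps the ball into itself and has a unique fixed point there, of the stated size. Its iterates from zero are holomorphic in $\psi$ and converge uniformly. ∎

## Appendix B: Proof of Lemma 2

The number $b_\infty=\int\varphi_j\log S_\infty$ does not depend on $j$. The Kuhn–Tucker conditions for maximizing output entropy show that a positive multiple $r^*$ of $P_1^*$ satisfies
$$\int\varphi_j\log\sum_ir_i^*\varphi_i\ge b_\infty,\quad\text{with equality if }r_j^*>0.\tag{17}$$
This says that $r^*$ is optimal for $v^\circ$.

Using $\log(1+t)\le\sqrt t$, the identity in (16), and $s\le1/\delta$, we obtain
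$$0\le v_j^\circ\le\sum_{i\in\mathbb Z\setminus[0,K-1]}e^{-(i-j)^2/(8s^2)},\qquad\int\varphi_j\log\frac S{\varphi_j}\le C .$$
Thus $\|v^\circ\|\le C$. If $r_j^*>0$, then $v_j^\circ=L(r^*)_j\ge\log r_j^*-C$, so $r^*\le C$. The all-ones vector is optimal for $0$. Lemma 1(ii) therefore gives $\|r^*-\mathbf 1\|\le C$, which bounds the number of coordinates below $1/2$.

It remains to bound $Br^*$ from below. Jensen's inequality gives $(Gr^*)_j\ge e^{L(r^*)_j}\ge1$. Since $G_{jj}\le1$,
$$r_j^*\ge1-C\sum_{i\ne j}e^{-(i-j)^2/(8s^2)} .$$
Hence there is a constant $s_1>0$ such that $r^*\ge1/2$ whenever $s\le s_1$.

Suppose now that $s_1\le s\le1/\delta$. Every $y\in[0,K-1]$ is within distance $C$ of an index $l$ with $r_l^*\ge1/2$, so $Br^*(y)\ge c$ on this interval. For $y\le0$, we have $\varphi_j/\varphi_0\le e^{-j^2/(2s^2)}$, so $Br^*(y)\ge cr_0^*$. By symmetry, it suffices to prove $r_0^*\ge c$.

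Put $F=\sum_{j\ge1}r_j^*\varphi_j$. Let $k\ge1$ be the least index with $r_k^*>0$, and choose $1\le l\le C$ with $r_l^*\ge1/2$. Since $(\log F)'(y)\ge(k-y)/s^2$,
$$\int\varphi_k\log F-\int\varphi_0\log F\ge\frac{k^2}{2s^2}\ge\frac{\delta^2}2 .$$
By (17), $\int\varphi_0\log(F+r_0^*\varphi_0)\ge b_\infty\ge\int\varphi_k\log F$. Consequently,
$$\frac{\delta^2}2\le\int\varphi_0\log\Bigl(1+\frac{r_0^*\varphi_0}{F}\Bigr)\le2r_0^*\int\frac{\varphi_0^2}{\varphi_l}=2r_0^*e^{l^2/s^2}\le Cr_0^* .\qquad∎$$

## Appendix C: Proof of Lemma 3

Write $T=T_\nu$, and define
$$\mathsf M\eta=W\,\mathbb E_\nu[\eta(X)|Y_2=\cdot\,],\qquad\ell(\eta)=\operatorname{Cov}_\nu(\eta(X),X).$$
Then $T(0)=0$ and $T'(0)\eta=\lambda(\mathsf M\eta-(\mathsf M\eta)(0))$. This operator is compact, since it maps $\mathcal F$ boundedly into $C^2[0,1]$. For real $\psi,\eta$, differentiation of (8) gives
$$\frac d{dt}\Psi_\nu(\psi+t\eta)\Big|_{t=0}=\operatorname{Cov}_{\nu_\psi}(T(\psi)-\psi,\eta).\tag{18}$$
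Since $\Psi_\nu$ has a maximum at zero, differentiating again yields
$$\operatorname{Cov}_\nu(\lambda\mathsf M\eta-\eta,\eta)\le0.\tag{19}$$

*Step 1: The functional $\ell$ is injective on the kernel of $\mathrm{Id}-T'(0)$.* We have
$$\frac d{dy}\mathbb E_\nu[\eta(X)|Y_2=y]=\sigma_2^{-2}\operatorname{Cov}_\nu(\eta(X),X\,|\,Y_2=y).$$
Thus $(\mathsf M\eta)'>0$ everywhere if $\eta$ is nondecreasing and is not constant on $\operatorname{supp}\nu$.

Let $\zeta\ne0$ be a real kernel element. Then $\lambda>0$, $\zeta'=\lambda(\mathsf M\zeta)'$, and $\zeta$ is not constant on $\operatorname{supp}\nu$. Put $\bar\zeta(x)=\int_0^x|\zeta'|$, so that both $\bar\zeta+\zeta$ and $\bar\zeta-\zeta$ are nondecreasing. If neither is constant on $\operatorname{supp}\nu$, then
$$\lambda(\mathsf M\bar\zeta)'>\lambda|(\mathsf M\zeta)'|=\bar\zeta' .$$
In that case $\lambda\mathsf M\bar\zeta-\bar\zeta$ is strictly increasing, and $\bar\zeta$ is nondecreasing and nonconstant on the support. Their covariance is positive, contradicting (19).

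Hence, on the support, $\zeta$ equals $\bar\zeta$ or $-\bar\zeta$ up to a constant. This gives $\ell(\zeta)\ne0$. The real kernel has dimension at most one, and the complex kernel is its complexification.

*Step 2: Reduction to one variable.* By Cauchy's estimates, $T_n'\to T'$ uniformly on the ball of radius $1/2$. If the kernel is trivial, then $\mathrm{Id}-T'(0)$ is invertible by the Fredholm alternative. The maps $\mathrm{Id}-T$ and $\mathrm{Id}-T_n$, for large $n$, are then injective on a fixed ball, and we may take $m=1$.

Otherwise, the range of $\mathrm{Id}-T'(0)$ has codimension one. Choose a real $\eta_0$ outside it, and define on $\mathcal F_1\times\mathbb C$
$$\Theta(\psi,\beta)=\bigl(\psi-T(\psi)-\beta\eta_0,\ \ell(\psi)\bigr).$$
Define $\Theta_n$ in the same way using $T_n$. By Step 1, $\Theta'(0)$ is invertible. On a sufficiently small fixed ball, $\Theta'(0)^{-1}\Theta'$ and, for large $n$, $\Theta'(0)^{-1}\Theta_n'$ are within $1/2$ of the identity.

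For $t$ in a fixed small disc, the contraction principle gives unique solutions in this ball of
$$\Theta(\psi(t),\beta(t))=(0,t),\qquad\Theta_n(\psi_n(t),\beta_n(t))=(0,t).$$
They are holomorphic in $t$, and $\beta_n\to\beta$ uniformly. By uniqueness, $\psi(t)$ is real for real $t$. The functional $\ell$ maps the fixed points of $T_n$ in a fixed neighborhood of zero injectively to zeros of $\beta_n$, and likewise for $T$ and $\beta$. If $\beta\not\equiv0$, Hurwitz's theorem proves the lemma.

*Step 3: The function $\beta$ is not identically zero.* Let
$$E_\nu=\{\psi\in\mathcal F\text{ real}:T_\nu(\psi)=\psi,\ \Psi_\nu(\psi)=0\}.$$
This set is closed, and it is bounded in $C^2$ by (7). Hence it is compact, as is its set $E_\nu'$ of accumulation points.

Suppose that $\beta\equiv0$. For small real $t$, the functions $\psi(t)$ are distinct fixed points. By (18), $\Psi_\nu(\psi(t))$ is constant, so it is zero. Thus $\psi(t)\in E_\nu'$. Moreover,
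$$\frac d{dt}\int x\,d\nu_{\psi(t)}\Big|_{t=0}=\frac d{dt}\ell(\psi(t))\Big|_{t=0}=1 .$$
So $E_\nu'$ contains some $\psi$ for which $\nu_\psi$ has a larger mean than $\nu$.

Choose $\psi^*\in E_\nu'$ to maximize the mean of $\nu^*=\nu_{\psi^*}$. From (9),
$$T_{\nu^*}(\psi)=T_\nu(\psi^*+\psi)-\psi^* .$$
By (18), the functions $\Psi_{\nu^*}(\psi)$ and $\Psi_\nu(\psi^*+\psi)$ have the same derivative. Both vanish at zero, so they are equal. Therefore $\nu^*$ is $\lambda$-stable, and $E_{\nu^*}=E_\nu-\psi^*$.

In particular, zero is an accumulation point of fixed points of $T_{\nu^*}$. Steps 1 and 2, applied to $\nu^*$, show that its kernel is nontrivial and that its function $\beta$ vanishes identically. The mean calculation above then produces an element of $E'_{\nu^*}$ giving a mean larger than that of $\nu^*$. This contradicts the choice of $\psi^*$. ∎

## Appendix D: Proof of Lemma 4

We use a standard continuity estimate (see [17] for related bounds). If $X,X'$ are bounded, $|X-X'|\le d$, and $Z\sim\mathcal N(0,\sigma^2)$ is independent of them, then
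$$|h(X+Z)-h(X'+Z)|\le d/\sigma.\tag{20}$$
Indeed, for $Y_t=X+t(X'-X)+Z$, the derivative of $h(Y_t)$ is $\sigma^{-2}\mathbb E\bigl[(X'-X)\,\mathbb E[Z|Y_t]\bigr]$.

*Step 1: The weight is bounded.* By convexity and (2), the boundary point maximizes $R_1+\lambda R_2$ for some finite $\lambda\ge0$.

Divide $[0,1]$ into $k=\lceil4/(\varepsilon\sigma_2)\rceil$ equal bins. Let $X^*$ be an admissible input with $I(X^*;X^*+Z_2)=R_2^{\max}$, and let $U'$ be its bin. In setting (b), put $X'=X^*$. In setting (a), let $X'$ be uniform on the levels of bin $U'$. Write $(R_1',R_2')$ for the right sides of (1) under $(U',X')$. Applying (20) to the output entropy and the conditional output entropy gives
$$R_2'\ge R_2^{\max}-\frac2{k\sigma_2}\ge R_2+\frac\varepsilon2 .$$

In setting (b), $R_1\le I(X;Y_1)\le R_1'+\log k$. In setting (a), each bin has at least $K/(2k)$ levels when $K\ge2k$. Also $H(X'|X'+Z_1)\le C$, because the integer nearest to $Z_1/\Delta$ has bounded second moment. Hence $R_1'\ge\log K-C\ge R_1-C$. In both settings, $\lambda\varepsilon/2\le R_1-R_1'\le C$.

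*Step 2: All clouds maximize one function.* Put $q=f_{P_X}$ and $b_j=\int\varphi_j\log S$. For a distribution $p$ on the levels, let $\chi_p=\lambda W\log(f_p/q)$ and
$$\Phi(p)=h\Bigl(\sum_jp_j\varphi_j\Bigr)+\lambda D(f_p\|q)=\langle\chi_p-b-L(p),p\rangle .$$
Up to a constant, $R_1+\lambda R_2=\sum_u\mu_u\Phi(p_u)$. We claim that there is a vector $V$ such that every cloud maximizes $\Phi(p)+\langle V,p\rangle$.

In setting (b), the clouds attain the upper concave envelope of $\Phi$ at $P$. Since $P$ is interior to the simplex, a supporting hyperplane supplies $V$.

In setting (a), add a new cloud $p$ with probability $t$. The objective becomes
$$(1-t)\sum_u\mu_u\Phi(p_u)+t\Phi(p)-\lambda D\bigl((1-t)q+tf_p\,\|\,q\bigr).$$
The last term is $O(t^2)$, since $\int f_p^2/q<\infty$. Thus $\Phi(p)\le\sum_u\mu_u\Phi(p_u)$ for every $p$, and the claim holds with $V=0$.

*Step 3: First-order conditions and stability.* Let $\gamma$ be the common maximum. Differentiating along the segment from $p_u$ to each point mass gives
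$$\chi_u+V-b-L(p_u)\le\gamma,\quad\text{with equality on }\operatorname{supp}p_u .\tag{21}$$
In setting (a), take $r_u=e^{\gamma+b_\infty}p_u$ and $v=b_\infty-b=v^\circ$. In setting (b), take $r_u=Kp_u$ and $v=V-b-\gamma+\log K$. In both cases, (21) says that $r_u$ is optimal for $\chi_u+v$.

Finally, let $p$ be supported within $\operatorname{supp}p_u$. By (21) and data processing,
$$\begin{aligned}0\ge\Phi(p)+\langle V,p\rangle-\gamma&=\lambda D(f_p\|f_{p_u})-D\Bigl(\sum_jp_j\varphi_j\,\Big\|\,\sum_jp_u(x_j)\varphi_j\Bigr)\\&\ge\lambda D(f_p\|f_{p_u})-D(p\|p_u).\end{aligned}$$
Thus $p_u$ is $\lambda$-stable. ∎

## Appendix E: Proof of Lemma 5

Put $\hat r_u=e^{\chi_u}r^*$ and $d_u=\|r_u-\hat r_u\|$. In both settings, $\hat r_u\le C$.

*Setting (a).* The vector $\hat r_u$ has the same support as $r^*$, so it is optimal for $v^\circ+L(\hat r_u)-L(r^*)$. By Lemmas 1(iii) and 2, this last vector is within $C\tau$ of $v^\circ+\chi_u$. Lemma 1(ii) gives $d_u\le C\tau/\omega$.

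*Setting (b).* Interpolating $\log(KP)$ linearly, we can write $r^*=e^\theta$, where $\theta$ is $C$-Lipschitz and $|\theta|\le C$. The positive vector $\hat r_u$ is optimal for $L(\hat r_u)$. Lemma 1(iii), applied to the all-ones vector, gives
$$L(\hat r_u)=\chi_u+\theta+\xi_u,\qquad\|\xi_u\|\le C\tau .$$
By (5),
$$\frac{\omega d_u^2}{C+d_u}\le\langle v-\theta-\xi_u,\ r_u-\hat r_u\rangle .$$
Since $\sum_u\mu_ur_u=KP=\sum_u\mu_u\hat r_u$, averaging removes $v-\theta$ and leaves
$$\sum_u\mu_u\frac{\omega d_u^2}{C+d_u}\le C\tau\sum_u\mu_ud_u .$$
By (3), at least one cloud therefore has $d_u\le C\tau/\omega$.

For this cloud, $r_u\ge c$, so $L(r_u)=\chi_u+v$. Jensen's inequality and Lemma 1(i) give
$$\|L(r_u)-L(\hat r_u)\|^2\le\int S\,|\log Br_u-\log B\hat r_u|^2\le Cd_u^2 .$$
Hence $\|v-\theta\|\le C\tau/\omega$. For every cloud, we now have $\|\chi_u+v-L(\hat r_u)\|\le C\tau/\omega\le\omega/2$. Lemma 1(ii) gives (11). ∎
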